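# The Largest Second Order Cone for Isoperimetric Control Problems along a C¹ Process

Claude

*Autonomous unpublished manuscript*

Becerril and Rosenblueth proved that, under a strict Mangasarian-Fromovitz type condition, the second variation at a solution of an isoperimetric control problem is nonnegative on the critical cone. For a reference control of class $C^1$, we study how far the cone and the hypothesis can be improved if the result is to hold for every $C^2$ integral cost. Under their hypothesis, the largest possible cone consists of the variations which a quadratic partition of unity splits into finitely many critical directions. For scalar problems in the calculus of variations this cone has interior points, whatever the constraints. We bound the number of pieces needed, sharply under strict complementarity. When the control matrix has rank at least two, the weakest possible hypothesis is a reflected Abadie condition for a mean square tangent cone. An example shows that this characterization fails in rank one.

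Keywords: Isoperimetric control problems, second order necessary conditions, critical cone, nodal intervals, regularity.

2020 Mathematics Subject Classification: 49K15.

## 1. Introduction

In nonlinear programming, the strict Mangasarian-Fromovitz condition makes the Hessian of the Lagrangian at a local minimum nonnegative on the critical cone [13, 14]. Apart from a change of sign, there is no room to enlarge that cone. Indeed, let $C$ be a closed cone and $w$ a unit vector outside $C\cup -C$. For $\theta<1$ close to $1$, the form $\theta|z|^2-\langle z,w\rangle^2$ is positive on $C\setminus\{0\}$ and negative at $w$.

Becerril and Rosenblueth [5], following their work [4] in the calculus of variations, obtained the corresponding theorem for control problems with isoperimetric constraints. They weakened the strong normality assumption of Hestenes [12] and kept his cone. We ask how much further one can go with the cone and with the assumption.

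The form above is of no use here, since the square of an integral is not in general the second variation of an integral cost. In fact the cone can be enlarged. Take $\dot x=u$ on $[0,1]$ with the constraint $\int_0^1x\,dt=0$. Let $y_1,y_2,y_3$ be the three arches of $y=\sin3\pi t$, each extended by zero. Although $y$ is not critical, the functions $y_1+y_2$, $y_2+y_3$ and $y_1-y_3$ are. Hence, at a solution,
$$2J''(y)=J''(y_1+y_2)+J''(y_2+y_3)+J''(y_1-y_3)\ge0 .$$

We call the set of directions obtained in this way the *nodal hull* of the critical cone. The inequality on the hull follows from the inequality on the cone, so it supplies new test directions without excluding new extremals. Our main result is the converse: if the reference control is $C^1$, then every variation outside the hull has negative second variation for some cost at which the process is a strict solution. We also show that the number of pieces can be bounded in terms of the number of constraints, even for variations with infinitely many zeros.

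For a $C^1$ control, the same proof identifies the weakest hypothesis under which the conclusion of [5] holds for all costs, provided $f_u\ne0$ almost everywhere. This is a second order counterpart, for integral costs, of the theorem of Gould and Tolle [11]. When $f_u$ has rank at least two, the answer is a mean square version of the reflected Abadie condition, which Bomze [7] introduced as a sufficient condition in finite dimensions.

Several of the tools are classical. Rescaling on nodal sets goes back to Courant [9], quadratic partitions of unity are familiar from the IMS localization formula [19], and defect measures are used as in [15].

Section 2 states the problem and the results. Section 3 describes the nodal hull, Section 4 proves that it is the largest cone, and Section 5 treats the weakest hypothesis. Section 6 contains examples, including the lower bounds on the number of pieces. Section 7 compares the results with earlier work.

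## 2. The problem and the main results

Let $T=[t_0,t_1]$. Let $Z$ be the space of *processes* $z=(x,u)$, with $x\colon T\to\mathbf R^n$ piecewise $C^1$ and $u\colon T\to\mathbf R^m$ piecewise continuous. Functions equal almost everywhere are identified, $\|\cdot\|$ is the $L^2$ norm, and $*$ denotes transpose. Given $C^2$ functions $f,L,L_1,\dots,L_q$ on $T\times\mathbf R^{n+m}$, put
$$I(z)=\int_TL(t,z(t))\,dt,\qquad I_\gamma(z)=b_\gamma+\int_TL_\gamma(t,z(t))\,dt .$$
With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, let $S$ be the set of processes satisfying
$$\dot x=f(t,x,u),\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\quad I_\alpha(z)\le0\ (\alpha\in R),\quad I_\gamma(z)=0\ (\gamma\in Q).$$
Problem (P) is to minimize $I$ on $S$. A process $z_0=(x_0,u_0)\in S$ *solves* (P) if $I(z)\ge I(z_0)$ for all $z\in S$ with $\max|x-x_0|$ small enough. It is a *strict* solution if the inequality is strict for $z\ne z_0$.

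Throughout we fix the constraints, a process $z_0\in S$, and $\lambda\in\mathbf R^q$ with $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(z_0)=0$ for $\alpha\in R$. Only the cost varies. Derivatives written without arguments are evaluated at $(t,z_0(t))$, and $A=f_x$, $B=f_u$. For piecewise $C^1$ functions $p$, let
$$H(t,z)=\langle p(t),f(t,z)\rangle-L(t,z)-\sum_{\gamma}\lambda_\gamma L_\gamma(t,z).$$
The triple $(z_0,p,\lambda)$ is an *extremal* if $\dot p=-H_x^*$ and $H_u=0$. For square integrable $w=(y,v)$, put
$$I_\gamma'(w)=\int_T(L_{\gamma x}y+L_{\gamma u}v)\,dt,\qquad J''(w)=-\int_T\langle w,H_{zz}w\rangle\,dt .$$

Let $\Gamma=\{\alpha\in R\mid\lambda_\alpha>0\}$, $\Delta=\{\alpha\in R\mid I_\alpha(z_0)=\lambda_\alpha=0\}$, and
$$S_1=\{z\in S\mid I_\alpha(z)=0\ (\alpha\in\Gamma)\}.$$
Denote by $\mathcal H$ the closed subspace of $L^2(T;\mathbf R^{n+m})$ formed by the pairs $(y,v)$ with $y$ absolutely continuous and
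$$\dot y=Ay+Bv,\qquad y(t_0)=y(t_1)=0 .$$
Write $\Lambda w=(I'_\gamma(w))_{\gamma\in\Delta\cup\Gamma\cup Q}$. Let $K$ be the cone of vectors whose entries are nonpositive on $\Delta$ and zero on $\Gamma\cup Q$. Set
$$\mathcal R=\{w\in\mathcal H\mid\Lambda w\in K\},\qquad d=\dim\Lambda(\mathcal H),\qquad s=|\Delta| .$$

The critical cone of [5] is $\mathcal R_{S_1}=\mathcal R\cap Z$. It is dense in $\mathcal R$. To see this, determine $y$ from $v$ and $y(t_0)=0$. The continuous finite rank map $v\mapsto(y(t_1),\Lambda w)$ has the same range on piecewise continuous functions as on $L^2$, so any approximation of $v$ can be corrected to preserve its value.

The process $z_0$ is *normal relative to* $S_1$ if $(p,\mu)=(0,0)$ is the only solution of
$$\dot p=-A^*p+\sum_\gamma\mu_\gamma L^*_{\gamma x},\qquad B^*p=\sum_\gamma\mu_\gamma L^*_{\gamma u}$$
with $\mu_\alpha\ge0$ and $\mu_\alpha I_\alpha(z_0)=0$ for $\alpha\in R\setminus\Gamma$. This is the strict Mangasarian-Fromovitz type condition.

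**Theorem 2.1** ([5, Theorem 5.10]). *If $z_0$ solves* (P)*, is normal relative to $S_1$, and $(z_0,p,\lambda)$ is an extremal, then $J''\ge0$ on $\mathcal R_{S_1}$.*

**Definition 2.2.** A direction $w\in\mathcal H$ is *valid* if $J''(w)\ge0$ for every $C^2$ integrand $L$ and every $p$ such that $z_0$ solves (P) and $(z_0,p,\lambda)$ is an extremal. The valid directions form a closed cone $\mathcal W$. We call $(z_0,\lambda)$ *qualified* if $\mathcal R_{S_1}\subset\mathcal W$ or, equivalently, $\mathcal R\subset\mathcal W$.

Theorem 2.1 says that normality relative to $S_1$ implies qualification.

**Definition 2.3.** A *splitting* of $w\in\mathcal H$ into $N$ pieces is a family of measurable real functions $c_1,\dots,c_N$ on $T$ such that
$$c_1^2+\dots+c_N^2=1,\qquad c_iw\in\mathcal R\quad(i=1,\dots,N).$$
The *nodal hull* $\widehat{\mathcal R}$ is the set of $w\in\mathcal H$ which have a splitting.

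**Theorem 2.4.** *Suppose that $u_0$ is $C^1$.*

(a) *For each $w\in\mathcal H\setminus\widehat{\mathcal R}$ there is a $C^2$ integrand $L$ for which $z_0$ is a strict solution of* (P)*, $(z_0,0,\lambda)$ is an extremal, and $J''(w)<0$.*

(b) *If $(z_0,\lambda)$ is qualified, in particular if $z_0$ is normal relative to $S_1$, then $\mathcal W=\widehat{\mathcal R}$.*

**Theorem 2.5.** *Every element of $\widehat{\mathcal R}$ has a splitting into at most $\max\{d+1,\,s(s+1)/2\}$ pieces. If $s=0$, then $\max\{d,2\}$ pieces suffice, and this bound is attained for every $d\ge1$. For every $s\ge2$ there is an example with $d=2s$ which needs at least $\lfloor s^2/4\rfloor$ pieces. These examples are normal relative to $S_1$.*

To state the weakest hypothesis, put $\sigma(z)=-\sum_\gamma\lambda_\gamma I_\gamma(z)$. This function is nonnegative on $S$ and vanishes on $S_1$. A *gauge* is a continuous nondecreasing function $\phi\colon[0,\infty)\to[0,\infty)$ which vanishes on $[0,1]$.

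**Definition 2.6.** The *mean square tangent cone* $\mathcal M$ consists of those $w\in\mathcal H$ such that, for every gauge $\phi$, there are $z_k\in S$ and $\epsilon_k\to0^+$ with
$$\Big\|\frac{z_k-z_0}{\epsilon_k}-w\Big\|\to0,\qquad\max|x_k-x_0|\to0,\qquad\sigma(z_k)+\int_T\phi(|u_k-u_0|)\,dt=o(\epsilon_k^2).$$

A diagonal argument for each fixed gauge shows that $\mathcal M$ is closed. It contains the contingent cone of $S_1$ used in [5], which is defined by uniform convergence.

**Theorem 2.7.** *Suppose that $u_0$ is $C^1$.*

(a) *If $B(t)\ne0$ almost everywhere, then $(z_0,\lambda)$ is qualified if and only if, for each $w\in\mathcal R$, the matrix function $ww^*$ is an $L^1$ limit of finite sums $\sum_i\omega_i\omega_i^*$ with $\omega_i\in\mathcal M$.*

(b) *If $\operatorname{rank}B(t)\ge2$ for $t_0<t<t_1$, then $(z_0,\lambda)$ is qualified if and only if $\mathcal R\subset\mathcal M\cup-\mathcal M$.*

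## 3. Unfolding the nodal hull

Fix $w=(y,v)\in\mathcal H$. Its *nodal intervals* $T_1,T_2,\dots$ are the components of $\{t\mid y(t)\ne0\}$. We write $T_0$ for the zero set of $y$. Almost everywhere on $T_0$ we have $\dot y=0$, and hence $Bv=0$.

**Lemma 3.1.** *Let $c$ be a measurable real function with $cw\in L^2$. Then $cw\in\mathcal H$ if and only if $c$ is almost everywhere constant on each nodal interval.*

Proof: Suppose $cw\in\mathcal H$. On a nodal interval, $c=\langle cy,y\rangle/|y|^2$ is locally absolutely continuous. The two differential equations give $\dot cy=0$, so $c$ is constant there.

Conversely, $c\dot y=A(cy)+B(cv)$ is integrable. It vanishes almost everywhere on $T_0$ and has zero integral over each nodal interval. Hence $\int_{t_0}^tc\dot y=c(t)y(t)$, and $cw\in\mathcal H$. □

Call a measurable $c\colon T\to\mathbf R^N$ *nodal* if it is constant on each nodal interval and $|c||w|\in L^2$. Let $\beta(c)$ be the matrix with columns $\Lambda(c_iw)$. Then $\beta(c)=\int_T\ell c^*dt$, where $\ell_\gamma=L_{\gamma x}y+L_{\gamma u}v$. In the Frobenius norm,
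$$|\beta(c)|\le\text{const}\cdot\big\|\,|c||w|\,\big\|, \tag{1}$$
with a constant independent of $N$. A splitting is a nodal function with $|c|=1$ for which all columns of $\beta(c)$ lie in $K$.

**Note 3.2.** Suppose $v=0$ almost everywhere on $T_0$, as happens when $B$ is injective. Define the *moments* $a_j=\Lambda(1_{T_j}w)$ for $j\ge1$. A splitting then amounts to unit vectors $e_j\in\mathbf R^N$ such that the columns of $\sum_ja_je_j^*$ lie in $K$.

If $\mathcal R$ is defined by a single equality, it follows that
$$w\in\widehat{\mathcal R}\iff2\sup_j|a_j|\le\sum_j|a_j| . \tag{2}$$
Necessity is the triangle inequality. For sufficiency, assume the sum is positive and take the first index at which the partial sums exceed half of it. The earlier terms, this term and the later terms give the three sides of a possibly degenerate triangle. Its directions, with the signs of the $a_j$, provide the $e_j$. For finitely many terms this is the known balance condition for correlation matrices [18, Theorem 3.4].

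The next lemma reduces the number of pieces.

**Lemma 3.3.** *Let $a_1,\dots,a_k$ lie in a $d$-dimensional subspace $U$ of a Euclidean space. Let $e_1,\dots,e_k\in\mathbf R^l$ be unit vectors, and put $\beta=\sum_ja_je_j^*$.*

(a) *If a subspace $V\subset\mathbf R^l$ of dimension at least $d+1$ contains the rows of $\beta$, then the $e_j$ can be replaced by unit vectors of $V$ without changing $\beta$.*

(b) *If $\beta=0$, then the $e_j$ can be replaced by unit vectors of $\mathbf R^{\max\{d,2\}}$ so that the sum remains zero.*

Proof: We use induction on $k$ in both parts, the case $k=0$ being trivial.

(a) The matrix $\beta-a_1e_1^*$ has rank at most $d$. Its rows and $e_1$ therefore lie in a subspace $V'$ of dimension $d+1$. By induction we may assume $e_2,\dots,e_k\in V'$. The row space of $\beta$ lies in $V\cap V'$, so some linear isometry of $V'$ into $V$ fixes it pointwise. Apply this isometry to all the $e_j$.

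(b) Discard the zero vectors $a_j$ and enlarge $l$ so that $l\ge d+2$. If the $a_j$ span at most a line, apply (a). Otherwise $d\ge2$, and we may assume that $a_1,a_2$ are independent.

Among all unit vectors of $\mathbf R^l$ with $\sum_ja_je_j^*=0$, choose a family maximizing $\langle e_1,e_2\rangle$. The multiplier rule on the product of spheres gives $\theta\in\mathbf R$ and a linear map $Y\colon U\to\mathbf R^l$, not both zero, with
$$Ya_1+\theta e_2\in\mathbf Re_1,\qquad Ya_2+\theta e_1\in\mathbf Re_2,\qquad Ya_j\in\mathbf Re_j\quad(j\ge3).$$
If $Y=0$, then $e_2=\pm e_1$. We merge $a_1,a_2$ into $a_1\pm a_2$ and use the induction hypothesis.

Suppose $Y\ne0$. Let $G$ be the set of $j$ with $Ya_j=0$, omitting $1$ and $2$ when $\theta\ne0$. The vectors $e_j$ with $j\notin G$ lie in a subspace $V$ of dimension $d$, as the following cases show.

- If $\theta=0$, they lie in $Y(U)$.
- If $\theta\ne0$ and $\operatorname{rank}Y<d$, they lie in $Y(U)+\mathbf Re_1$.
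- If $\theta\ne0$ and $\operatorname{rank}Y=d$, then $e_j\in Y(U)$ for all $j\ge3$. Project the rows of $\sum_ja_je_j^*=0$ onto $Y(U)^\perp$. Since $a_1,a_2$ are independent, we get $e_1,e_2\in Y(U)$.

Consequently the rows of $\sum_{j\in G}a_je_j^*$ lie in $V$. The $a_j$ in this sum belong to $\ker Y$, whose dimension is at most $d-1$. By (a), the remaining $e_j$ can also be placed in $V$. □

Say that $w$ is *approximately split* by a cone $C\subset\mathcal H$ if, for each $\epsilon>0$, there are finitely many measurable functions $c_i$ with
$$c_iw\in C,\qquad\int_T\Big|1-\sum_ic_i^2\Big|\,|w|^2dt<\epsilon . \tag{3}$$

We use Lyapunov's convexity theorem in the following form. If $g\colon E\to\mathbf R^k$ is Lebesgue integrable and $\theta\colon E\to[0,1]$ is measurable, then $\int_E\theta g=\int_{E'}g$ for some measurable $E'\subset E$.

**Proposition 3.4.** *If $w$ is approximately split by $\mathcal R$, then $w$ has a splitting satisfying the upper bounds of Theorem 2.5.*

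Proof: Let $\mathcal B_N$ be the set of matrices $\beta(c)$, where $c\colon T\to\mathbf R^N$ is nodal and $|c|=1$. We first show that it is compact.

A sequence of such functions has a subsequence converging weak* in $L^\infty$ to some $c$, and the matrices converge to $\beta(c)$. The limit is a constant unit vector on each nodal interval, and $|c|\le1$ on $T_0$. On $T_0$, write $c=(2\theta-1)e$ with $e,\theta$ measurable, $|e|=1$ and $0\le\theta\le1$. Lyapunov's theorem replaces $\theta$ by an indicator function without changing $\beta(c)$. Thus $\beta(c)\in\mathcal B_N$.

Let $\mathcal C$ be the convex cone generated by $\{bb^*\mid b\in K\}$. It is closed, being generated by a compact set of matrices of trace one, and it lies in a space of dimension $s(s+1)/2$.

Take $c=(c_i)$ as in (3). It is nodal by Lemma 3.1, and $\beta(c)\beta(c)^*\in\mathcal C$. Normalize its values, using a fixed unit vector where $c=0$, and round them to a fine finite net on the sphere. Since $(1-|c|)^2\le|1-|c|^2|$, estimate (1) shows that the resulting nodal function $c'$ satisfies
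$$|\beta(c')-\beta(c)|=O(\sqrt\epsilon),\qquad|\beta(c')|=O(1).$$
If $c'$ takes the value $e_j$ on $E_j$, then $\beta(c')=\sum_j\Lambda(1_{E_j}w)e_j^*$, a finite sum with coefficients in $\Lambda(\mathcal H)$. After adding zero components if necessary, Lemma 3.3(a) gives $\beta'\in\mathcal B_{d+1}$ with $\beta'\beta'^*=\beta(c')\beta(c')^*$. Letting $\epsilon\to0$, we obtain
$$\beta=\beta(\bar c)\in\mathcal B_{d+1}\quad\text{with}\quad\beta\beta^*\in\mathcal C. \tag{4}$$

Put $N=\max\{d+1,s(s+1)/2\}$, and pad $\bar c$ with zeros so that it has $N$ components. By Carathéodory's theorem, $\beta\beta^*=\beta_1\beta_1^*$ for a matrix $\beta_1$ with $N$ columns, all in $K$. Hence $\beta_1=\beta O$ for an orthogonal matrix $O$, and $O^*\bar c$ is a splitting.

Finally let $s=0$, so that $\beta(\bar c)=0$ in (4). Round $\bar c$ to a finitely valued unit nodal function $c'$. Write $\beta(c')=\sum_ja_je_j^*$ as above. Its columns $b_1,\dots,b_{d+1}$ lie in $\Lambda(\mathcal H)$ and can be made arbitrarily small. If $h_i$ is the standard basis of $\mathbf R^{d+1}$, then
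$$\sum_ja_je_j^*-\sum_ib_ih_i^*=0 .$$
Lemma 3.3(b) gives an element of $\mathcal B_{\max\{d,2\}}$ of norm at most $\sum_i|b_i|$. By compactness this set contains $0$. □

This proves the upper bounds in Theorem 2.5. The lower bounds are in Examples 6.1 and 6.3.

## 4. A characterization of valid directions

For an extremal, let $F(t,z)=-H(t,z)-\langle\dot p(t),x\rangle$. Then $F_z=0$ along $z_0$, and integration by parts gives
$$I(z)-I(z_0)=\int_T\{F(t,z)-F(t,z_0)\}\,dt+\sigma(z)\qquad(z\in S). \tag{5}$$

Let $g$ be any of $F,f,L_\gamma$. There are a gauge $\phi$ and a bounded nondecreasing function $\rho$, with $\rho(0+)=0$, such that
$$\big|g(t,z_0+\zeta)-g(t,z_0)-g_z\zeta-\tfrac12g_{zz}(\zeta,\zeta)\big|\le\rho(|\zeta|)|\zeta|^2+\phi(|\zeta_u|) \tag{6}$$
for all $\zeta=(\zeta_x,\zeta_u)$ with $|\zeta_x|\le1$. For $|\zeta_u|\le2$ this is Taylor's formula on a compact set. For $|\zeta_u|\ge2$ we take $\phi$ large enough.

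**Proposition 4.1.** $\mathcal M\subset\mathcal W$.

Proof: Let $z_0$ solve (P), and let $(z_0,p,\lambda)$ be an extremal. Given $w\in\mathcal M$, take $z_k,\epsilon_k$ for the gauge associated with $F$ in (6), and put $w_k=(z_k-z_0)/\epsilon_k$. For large $k$, (5) and (6) give
$$0\le\tfrac12J''(w_k)+\int_T\rho(\epsilon_k|w_k|)|w_k|^2dt+o(1).$$
The integral tends to zero, because $|w_k|^2$ converges in $L^1$ while the other factor is bounded and tends to zero in measure. Hence $J''(w)\ge0$. □

For the converse we must also record sequences which oscillate or concentrate. Consider the pairs $(\omega,\mathfrak m)$ in which $\omega$ belongs to the unit ball of $L^2$, and $\mathfrak m$ is a positive semidefinite matrix-valued measure on $T$ with $\operatorname{tr}\mathfrak m(T)=1$. With the weak and weak* topologies, they form a compact metrizable space. We write $\langle M,\mathfrak m\rangle=\int_T\operatorname{tr}(M\,d\mathfrak m)$.

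For a gauge $\phi$ and $0<\delta\le1/2$, let $S(\phi,\delta)$ be the set of $z\in S$ with
$$0<\|z-z_0\|\le\delta,\qquad\max|x-x_0|\le\delta,\qquad\sigma(z)+\int_T\phi(|u-u_0|)\,dt\le\delta\|z-z_0\|^2 .$$
Associate with $z$ the pair $(\omega,\omega\omega^*dt)$, where $\omega=(z-z_0)/\|z-z_0\|$. Let $\mathcal K(\phi,\delta)$ be the closure of the set of these pairs. These compact sets form a downward directed family. Denote its intersection by $\mathcal K$.

**Lemma 4.2.** *Let $(\omega,\mathfrak m)\in\mathcal K$ and $\mathfrak d=\mathfrak m-\omega\omega^*dt$. Then $\omega\in\mathcal R$. The measure $\mathfrak d$ is positive semidefinite, and its entries vanish outside the $m\times m$ control block. If $\mathfrak d=0$, then $\omega\in\mathcal M$.*

Proof: Take any gauge $\phi$ large enough for (6) to hold for $f$ and all $L_\gamma$. Choose $z_k\in S(\phi,1/k)$ whose pairs converge to $(\omega,\mathfrak m)$. Put $\epsilon_k=\|z_k-z_0\|$ and $\omega_k=(y_k,v_k)=(z_k-z_0)/\epsilon_k$. By (6),
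$$\int_T|\dot y_k-Ay_k-Bv_k|\,dt=O(\epsilon_k),\qquad I_\gamma(z_k)-I_\gamma(z_0)=\epsilon_kI'_\gamma(\omega_k)+O(\epsilon_k^2).$$
The $y_k$ vanish at both endpoints and the $v_k$ converge weakly. By variation of constants, the $y_k$ converge uniformly and $\omega\in\mathcal H$.

For $\alpha\in\Gamma$ we have $0\le-\lambda_\alpha I_\alpha(z_k)\le\sigma(z_k)=o(\epsilon_k^2)$. Together with $z_k\in S$, this gives $\Lambda\omega\in K$.

The measure $\mathfrak d$ is the weak* limit of $(\omega_k-\omega)(\omega_k-\omega)^*dt$, which gives its stated properties. If $\mathfrak d=0$, then $\omega_k\to\omega$ strongly. Since $\phi$ can be arbitrarily large, $\omega\in\mathcal M$. □

**Lemma 4.3.** *Suppose that $u_0$ is $C^1$. Let $M$ be a continuous symmetric matrix function with $\langle M,\mathfrak m\rangle>0$ for all $(\omega,\mathfrak m)\in\mathcal K$. Then there are $\kappa>0$ and a $C^2$ integrand for which $z_0$ is a strict solution, $(z_0,0,\lambda)$ is an extremal, and*
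$$J''(w)=2\kappa\int_T\langle w,Mw\rangle\,dt .$$

Proof: By compactness, $M_1=M-\epsilon\,\mathrm{Id}$ satisfies the same hypothesis for some $\epsilon>0$. Again by compactness, there are $\phi,\delta$ such that $\langle M_1,\mathfrak m\rangle>0$ on $\mathcal K(\phi,\delta)$. Choose $\kappa>0$ with $\kappa\max|M_1|<\delta$.

At the point $(\tau,z_0(\tau))$, prescribe the second order Taylor polynomial
$$(t,z)\mapsto\langle e,M(\tau)e\rangle,\qquad e=z-z_0(\tau)-(t-\tau)\dot z_0(\tau).$$
On the graph of $z_0$ we have $e=o(|t-\tau|)$ uniformly, and the second derivatives of the polynomials depend continuously on $\tau$. These are the compatibility conditions of Whitney's extension theorem [22]. Hence there is a $C^2$ function $G(t,z)$ with $G=0$, $G_z=0$ and $G_{zz}=2M$ along $z_0$.

Choose $0<\eta\le\delta$ so small that $4\eta^2|T|\le\delta^2$ and $G(t,z_0+\zeta)\ge\langle\zeta,M_1\zeta\rangle$ for $|\zeta_x|,|\zeta_u|\le\eta$. Take a smooth function $\psi(t,u)\ge0$ which vanishes near the graph of $u_0$, and put $F=\kappa G+\psi$. If $\psi$ is large enough on $\{|u-u_0(t)|\ge\eta\}$, then
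$$F(t,z_0+\zeta)\ge\kappa\langle\zeta,M_1\zeta\rangle+\max\{\phi(|\zeta_u|),\,|\zeta_u|^2-\eta^2\}\qquad(|\zeta_x|\le\eta).$$
Set $L=F-\sum_\gamma\lambda_\gamma L_\gamma$. Then $(z_0,0,\lambda)$ is an extremal with the required second variation.

Let $z=z_0+\zeta\in S$, with $\zeta\ne0$ and $\max|\zeta_x|\le\eta$. By (5),
$$I(z)-I(z_0)\ge\kappa\int_T\langle\zeta,M_1\zeta\rangle\,dt+\Theta,$$
where
$$\Theta=\sigma(z)+\int_T\max\{\phi(|\zeta_u|),|\zeta_u|^2-\eta^2\}\,dt\ge0.$$
If $\Theta\ge\delta\|\zeta\|^2$, then $I(z)>I(z_0)$ by the choice of $\kappa$. Otherwise
$$\|\zeta\|^2-2\eta^2|T|\le\Theta<\tfrac12\|\zeta\|^2,$$
so $\|\zeta\|\le\delta$ and $z\in S(\phi,\delta)$. In this case $\int_T\langle\zeta,M_1\zeta\rangle\,dt>0$, and again $I(z)>I(z_0)$. □

**Proposition 4.4.** *Suppose that $u_0$ is $C^1$. Let $w=(y,v)\in\mathcal H$ satisfy $J''(w)\ge0$ for all the integrands provided by Lemma 4.3. Then $w$ is approximately split by $\mathcal R$. If $v=0$ almost everywhere on $T_0$, then $w$ is approximately split by $\mathcal M$.*

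Proof: We may assume $\|w\|=1$. The set $\mathcal K$ is nonempty, since otherwise Lemma 4.3 would apply to $M=-\mathrm{Id}$.

The averages $\int_{\mathcal K}\mathfrak m\,d\mathbb P$, taken over probability measures $\mathbb P$ on $\mathcal K$, form a convex weak* compact set. If $ww^*dt$ were outside this set, some continuous symmetric $M$ would strictly separate them. All these measures have total trace one. After subtracting a multiple of the identity we would have
$$\langle M,\mathfrak m\rangle>0\ \text{ on }\mathcal K,\qquad\int_T\langle w,Mw\rangle\,dt<0,$$
contrary to the hypothesis. Thus some $\mathbb P$ satisfies
$$\int_T\langle w,Mw\rangle\,dt=\int_{\mathcal K}\Big\{\int_T\langle\omega,M\omega\rangle\,dt+\langle M,\mathfrak d\rangle\Big\}\,d\mathbb P \tag{7}$$
for all continuous $M$. Both measurability and (7) are preserved by bounded pointwise limits, so (7) holds for all bounded Borel $M$.

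Fix a Borel representative of $v$, and put $E=\{t\in T_0\mid v(t)\ne0\}$. Let $\Pi(t)$ be the orthogonal projection onto $w(t)^\perp$. With $M=\Pi$, the left side of (7) vanishes and both terms on the right are nonnegative. Therefore, for $\mathbb P$-almost every pair,
$$\omega=cw\ \text{ for some measurable real }c,\qquad\langle\Pi,\mathfrak d\rangle=0 .$$
For $t\notin E$, the form $\Pi(t)$ is positive definite on $\{0\}\times\mathbf R^m$. By Lemma 4.2, $\mathfrak d$ is then carried by $E$.

The positive measure $\bar{\mathfrak d}=\int_{\mathcal K}\operatorname{tr}\mathfrak d\,d\mathbb P$ is carried by $E$, and (7) shows that $\bar{\mathfrak d}\le|w|^2dt$. Hence $\bar{\mathfrak d}=c_0^2|w|^2dt$, where $|c_0|\le1$ and $c_0=0$ outside $E$. By Lemma 3.1, $c_0w\in\mathcal H$ for any measurable choice of the sign of $c_0$. Lyapunov's theorem with $\theta=1/2$ gives a choice for which $\Lambda(c_0w)=0$. Then $c_0w\in\mathcal R$.

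Taking $M=a\,\mathrm{Id}$ in (7), with $a$ bounded and Borel, we obtain
$$\int_Ta|w|^2dt=\int_{\mathcal K}\int_Ta|\omega|^2dt\,d\mathbb P+\int_Ta|c_0w|^2dt .$$
So every continuous linear functional on $L^1$ which is nonnegative on $\{|cw|^2\mid cw\in\mathcal R\}$ is nonnegative at $|w|^2$. By the Hahn-Banach theorem, $|w|^2$ lies in the closed convex cone generated by that set. This is (3) with $C=\mathcal R$.

If $E$ is a null set, then $\bar{\mathfrak d}=0$. Thus $\mathfrak d=0$, and hence $\omega\in\mathcal M$, for $\mathbb P$-almost every pair. The same argument then gives (3) with $C=\mathcal M$. □

Proof of Theorem 2.4: If no integrand as in (a) exists, Propositions 4.4 and 3.4 give $w\in\widehat{\mathcal R}$. This proves (a), and with it $\mathcal W\subset\widehat{\mathcal R}$. If $(z_0,\lambda)$ is qualified and $(c_i)$ is a splitting of $w$, then $J''(w)=\sum_iJ''(c_iw)\ge0$ for every $L,p$ in Definition 2.2. This proves (b). □

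## 5. Qualification implies reflected regularity

Proof of Theorem 2.7: The value $J''(w)$ is a continuous linear function of $ww^*\in L^1$. By Proposition 4.1, each of the stated conditions is therefore sufficient.

Conversely, assume $\mathcal R\subset\mathcal W$. Let $\mathcal N=\{w\in\mathcal H\mid\Lambda w=0\}$, so that $\mathcal R+\mathcal N=\mathcal R$. With $\Phi$ the transition matrix of $A$, we have
$$y(\tau)=\int_{t_0}^\tau\Phi(\tau,t)B(t)v(t)\,dt .$$
Thus the controls of the elements of $\mathcal N$ form the orthogonal complement in $L^2$ of finitely many continuous functions.

(a) Take a bounded measurable $v_1$ with $Bv_1\ne0$ almost everywhere. By Lyapunov's theorem, we can change its sign on a measurable set so that $w_1=(y_1,v_1)\in\mathcal N$. Since $Bv_1=0$ almost everywhere on the zero set of $y_1$, that set is null.

For $w\in\mathcal R$, the sets $\{t\mid y+\theta y_1=0\}$, $\theta\in\mathbf R$, are pairwise disjoint up to null sets. All but countably many of them are therefore null. Hence the directions with $y\ne0$ almost everywhere are dense in $\mathcal R$. Each of them has the required property by Proposition 4.4, and this property passes to $L^2$ limits.

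(b) Let $t_0<\tau<t_1$, and suppose that $e$ is orthogonal to $y(\tau)$ for all $(y,v)\in\mathcal N$. Then
$$t\mapsto1_{[t_0,\tau]}(t)B(t)^*\Phi(\tau,t)^*e$$
agrees almost everywhere with a continuous function, so $B(\tau)^*e=0$. The values $y(\tau)$ therefore fill a subspace containing the range of $B(\tau)$. Choose $w_1,w_2\in\mathcal N$ such that the matrix $Y=(y_1,y_2)$ has rank two on a compact interval $U\subset(t_0,t_1)$ with $\tau$ in its interior.

Let $w\in\mathcal R$. The function $y+\theta_1y_1+\theta_2y_2$ can have a zero in $U$ only if $(\theta_1,\theta_2)$ lies on the curve $-(Y^*Y)^{-1}Y^*y$. This curve is absolutely continuous, so it has planar measure zero. Thus the directions with no zero of $y$ in $U$ are dense in $\mathcal R$. They also form a relatively open set. Countably many such intervals cover $(t_0,t_1)$, so by Baire's theorem the directions with no interior zero are dense in $\mathcal R$.

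Such a direction $w$ is approximately split by $\mathcal M$, according to Proposition 4.4. By Lemma 3.1 the functions $c_i$ in (3) are constants, and one of them is nonzero when $\epsilon$ is small. Hence $w\in\mathcal M\cup-\mathcal M$. This union is closed, so it contains $\mathcal R$. □

## 6. Examples

In all the examples $T=[0,1]$ and $\dot x=u$. Except in Example 6.2, we take $z_0=0$ and $\lambda=0$.

**Example 6.1.** Let $n=1$, with the single constraint $\int_0^1x\,dt=0$. The process is normal relative to $S_1$. By (2) and Theorem 2.4, a variation is valid exactly when none of its nodal intervals carries more than half of $\int_0^1|y|\,dt$. In particular, $\sin k\pi t$ is valid for every integer $k\ge2$.

For $k=3$ no choice of signs on the three arches gives zero integral, so two pieces are needed. This is the case $d=1$ of Theorem 2.5.

**Example 6.2.** Let $n=1$, let $u_0$ be $C^1$, and let the constraints be arbitrary. We show that $\widehat{\mathcal R}\cap Z$ has interior points in $\mathcal H\cap Z$ for the norm $\sup|y|+\sup|\dot y|$. By contrast, $\mathcal R_{S_1}\cup-\mathcal R_{S_1}$ has none as soon as a nontrivial equality is present.

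We may assume $d\ge1$. After integration by parts, the equation $\Lambda w=0$ becomes $\int_0^1gy\,dt=0$, where $g\colon T\to\mathbf R^d$ is continuous and has orthonormal components. For $y=\sin k\pi t$, the vectors $a_j=\int_{T_j}gy\,dt$ satisfy, uniformly in $j$ as $k\to\infty$,
$$a_j=\pm\frac2{k\pi}\big(g(j/k)+o(1)\big),\qquad\sum_ja_ja_j^*=\frac4{k\pi^2}\big(\mathrm{Id}+o(1)\big).$$
The orthogonal projection onto the row space of $(a_1,\dots,a_k)$ thus has diagonal entries $a_j^*(\sum_ia_ia_i^*)^{-1}a_j=O(1/k)$.

We now use [18, Theorem 4.2]: if the orthogonal projection onto a subspace has all diagonal entries below $1/2$, then the subspace lies in the kernel of a positive semidefinite matrix with unit diagonal. For large $k$, writing this matrix as a Gram matrix gives unit vectors with $\sum_ja_je_j^*=0$, and hence a splitting.

A small perturbation of $y$ in the stated norm still has $k$ nodal intervals, with nearby vectors $a_j$. The same criterion applies to it.

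**Example 6.3.** We complete the proof of Theorem 2.5. Let $n=1$, $k\ge2$ and $y=\sin k^2\pi t$. The $k^2$ functionals $g\mapsto\int_{T_j}gy\,dt$ are linearly independent on polynomials. We can therefore prescribe the moments freely, using constraints with $b_\gamma=0$ and $L_\gamma=g_\gamma(t)x$ for polynomials $g_\gamma$. If the matrix of moments has independent rows, then the $g_\gamma$ are independent and $z_0$ is normal relative to $S_1$.

Let $h_1,\dots,h_k$ be the standard basis of $\mathbf R^k$. Impose $k$ equalities whose moments are
$$-(k-1)h_i\quad(1\le i\le k),\qquad a_{ij}^\pm=(h_i\pm h_j)/\sqrt2\quad(i<j).$$
Thus $d=k$ and $s=0$. A splitting consists of unit vectors $e_i,e_{ij}^\pm$ such that
$$\sum_{i<j,\pm}a_{ij}^\pm(e_{ij}^\pm)^*=(k-1)\sum_ih_ie_i^* . \tag{8}$$
One solution is $e_i=h_i$, $e_{ij}^\pm=a_{ij}^\pm$. For an arbitrary solution, take the Frobenius product of (8) with $\sum_ih_ie_i^*$. This gives
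$$k(k-1)=\sum_{i<j,\pm}\Big\langle\frac{e_i\pm e_j}{\sqrt2},e_{ij}^\pm\Big\rangle\le\sum_{i<j}\Big(\sqrt{1+\langle e_i,e_j\rangle}+\sqrt{1-\langle e_i,e_j\rangle}\Big).$$
Each term of the last sum is at most $2$, with equality only if $\langle e_i,e_j\rangle=0$. Hence $e_1,\dots,e_k$ are orthonormal, and at least $k=d$ pieces are needed.

Next divide $\{1,\dots,k\}$ into sets $\Delta_1,\Delta_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and put
$$C=\mathrm{Id}+\sum_{i\in\Delta_1,\,j\in\Delta_2}(h_i+h_j)(h_i+h_j)^* .$$
Add $k$ inequalities whose moments form the matrix $-C^{1/2}$ on the $k$ intervals carrying $e_1,\dots,e_k$, and vanish on the other intervals. The $2k$ rows of moments are independent, so $s=k$ and $d=2k$.

For every solution of (8), the inequality rows of $\beta(c)$ have Gram matrix $C$. Since $C$ is a sum of matrices $bb^*$ with $b\le0$, the argument following (4) gives a splitting.

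In any splitting these rows are nonpositive, and distinct rows from the same set $\Delta_i$ are orthogonal. Each column therefore has at most one nonzero entry in $\Delta_1$ and at most one in $\Delta_2$. Every pair in $\Delta_1\times\Delta_2$ must occur in some column, because the corresponding entry of $C$ is positive. Thus at least $\lfloor s^2/4\rfloor$ pieces are needed.

**Example 6.4.** Let $n\ge1$, with the constraint $\int_0^1(|u|^4-|u|^6)\,dt\le0$. The only admissible process with $\sup|u|<1$ is $z_0$. The contingent cone of [5] is therefore $\{0\}$, while $\mathcal R=\mathcal H$.

Nevertheless $(z_0,0)$ is qualified. Given $(y,v)\in\mathcal H\cap Z$ and a unit vector $e$, put
$$u_\epsilon=\epsilon v+2e\big(1_{[0,\epsilon^3]}-1_{(\epsilon^3,2\epsilon^3]}\big).$$
The endpoint conditions hold, and the constraint integral is $-96\epsilon^3+O(\epsilon^4)$. Moreover $\|u_\epsilon/\epsilon-v\|^2=8\epsilon$, and $\int_0^1\phi(|u_\epsilon|)\,dt=O(\epsilon^3)$ for every gauge. Hence $\mathcal M=\mathcal H$.

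**Example 6.5.** The rank assumption in Theorem 2.7(b) cannot be dropped. Let $n=1$, with the constraints
$$-\int_0^1x^3dt\le0,\qquad-\int_0^1tx^3dt\le0 .$$
Again $\mathcal R=\mathcal H$. The cone $\mathcal M$ contains every variation with $y\ge0$, by scaling and density. Since $y$ and $|y|$ give the same matrix $ww^*$ almost everywhere, $(z_0,0)$ is qualified.

On the other hand, every element of $\mathcal M$ satisfies both cubic inequalities. For $y=\sin2\pi t+\epsilon\sin\pi t$ with small $\epsilon>0$, we have $\int_0^1y^3dt>0>\int_0^1ty^3dt$. Thus neither $w$ nor $-w$ belongs to $\mathcal M$.

## 7. Relation to other works

The results above differ from earlier ones in the following respects.

- **The cone.** In [4, 5, 12] the cone of directions is given by the linearized constraints. Larger cones occur in sufficient conditions, as in [8], where positivity on them is an assumption. Theorem 2.4 identifies all directions on which nonnegativity is necessary. We know of no earlier description of this set.

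- **The hypothesis.** Abadie type and rank conditions which suffice for the inequality with a prescribed multiplier are given in [1, 7, 23] for finite dimensional problems. Regularity relative to $S_1$ plays this role in [5]. The conditions of Theorem 2.7 are also necessary. Needle variations, as in Example 6.4, are standard in the theory of Pontryagin minima [16]. Example 6.5 shows that, even when they are allowed, reflection alone does not give the weakest condition for a scalar state.

- **The multiplier.** In [2, 17] the multiplier may depend on the direction and the cost multiplier may vanish. In general no single multiplier works (see the example in [21]). In Example 6.5 the constraints have zero first and second variations, so conditions of that kind hold for every cost with a zero cost multiplier. Qualification still gives $J''\ge0$ there at every solution for which $(z_0,p,0)$ is an extremal.

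- **The number of pieces.** The general rank bound of [3], applied to the Gram matrix of the $e_j$, grows with the number of nodal intervals. The bounds of Theorem 2.5 do not. The maximization in Lemma 3.3(b) resembles the stretching of frameworks in [6]. In Example 6.3, the vectors $a_{ij}^\pm$ are those of the CHSH($n$) games in [20], and the bipartite matrix is the standard example of large completely positive rank [10].

We have not determined $\mathcal W$ when $u_0$ is merely piecewise continuous, although qualification still gives $\widehat{\mathcal R}\subset\mathcal W$ in that case. The exact number of pieces when $s>0$ also remains open.
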